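\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MIE}{\mathcal{M}_{\mathrm{IE}}}
\newcommand{\wie}{w_{\mathrm{IE}}}
\newcommand{\wt}{w_{\mathrm{test}}}
\newcommand{\we}{w_{\mathrm{exp}}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Untestable cross-world assumptions: measuring their identifying
power in mediation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-specific effects are usually identified in a structural causal model
with independent errors. Some cross-world independencies of this model can
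be refuted by trials that intervene on separable components of the
variables. The others cannot be refuted by any trial that observes each
variable once per individual. We determine what these untestable assumptions
contribute. For nonparametric point identification of an average of
individual-level counterfactuals, they contribute nothing. In any graph,
with or without unmeasured confounding, every average identified under
independent errors is recovered by an explicit separable trial, with no
independence assumptions. We also characterize exactly which separability
each average requires. For partial identification the conclusion is
reversed. There are averages that independent errors determine to any
prescribed precision at every observed distribution, but for which all
testable assumptions together can leave trivial bounds. Among averages
involving $n$ counterfactuals of each of $d$ variables, the largest factor
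by which untestable assumptions shorten the worst-case bounds has exact
order $n^{d-1}$. For binary variables it is $n^{d/2-1}$ up to logarithmic
factors. As applications, we show that recanting twin effects require
separability of both the exposure and the intermediate confounder, and that
bounds on natural effects through a recanting witness rest almost entirely
on untestable assumptions when the witness and the mediator take many
values, each with small probability.
\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of an exposure $A$ on an
outcome $Y$ is transmitted by a mediator $M$. The natural effects of
\citet{rg92} and \citet{pearl01}, and their path-specific extensions
\citep{avin05}, answer by averaging counterfactuals that combine different
exposure levels in one individual. They are usually identified in a
structural causal model with independent errors. That model asserts many
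independencies between counterfactuals from different worlds, which no
ordinary randomized trial can refute \citep{rr13}. Whether conclusions that
rely on them have empirical content has long been disputed.

One response is to enlarge the set of trials. \citet{rr10} observed that if
the exposure has separable components, one acting on $M$ and one on $Y$,
then the natural direct effect contrasts two arms of a trial that assigns
the components separately. This extends to identified path-specific effects
\citep{stt16,rrs22}; see \citet{nb26} for another single-world reading.
\citet{vo24} carried the programme to settings with an intermediate
confounder $Z$. There, natural effects are not identified, and randomized
interventional effects can be nonzero without mediation in any individual
\citep{miles23}. They studied the recanting twin effects of \citet{diaz24}
and found that the required cross-world assumptions become refutable once
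both $A$ and $Z$ are separable.

However, even when every variable is separable, a trial reveals only one
counterfactual of each variable per individual. Independence of the errors
says more than such trials can check. It implies, for example, that the
\emph{pair} $(Z(0),Z(1))$ is independent of the counterfactuals $Y(a,z,m)$.
We call this excess the untestable part of the model. The results above show
that particular effects do not need it. They leave open whether some other
estimand could exploit it, and how much it adds when only bounds are
available.

In this paper we answer both questions. First, we prove that the untestable
part is never needed for nonparametric identification of an average of
individual-level counterfactuals, whatever the graph and the data. The
cross-world independencies that an average needs are exactly those checked
by the trials needed to measure it (Theorem~\ref{thm:point}). Second, we
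show that this equivalence fails for approximate identification, and we find
the order of the failure (Theorem~\ref{thm:gain}). For binary variables the
gain from untestable assumptions is polylogarithmic when two variables are
involved. It becomes polynomial when a third, such as an intermediate
confounder, is added. Finally, we apply these ideas to recanting twin
effects and their natural analogues.

Several earlier results are close to ours. Complete identification
algorithms treat the probability of one conjunction of counterfactuals at a
time \citep{sp07,clb21}, and \citet{rb25,rb26} relate such probabilities to
physically realizable experiments. We allow arbitrary functions of
counterfactuals, in which unidentified terms may cancel, and we vary the
independence assumptions. For the counterfactuals of a single outcome, the
link between identification and additivity appears in \citet{ki25}. Bounds
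for specific mediation effects, with and without cross-world assumptions,
are given by \citet{rr10}, \citet{miles17} and \citet{lb26}. We compare
independent errors with the strongest testable model, uniformly over
estimands. For this we borrow ideas from Banach space theory, credited in
Section~\ref{sec:partial}.

Section~\ref{sec:prelim} introduces the models. Sections~\ref{sec:point}
and~\ref{sec:partial} treat point and partial identification.
Section~\ref{sec:app} returns to intermediate confounding, and
Section~\ref{sec:disc} discusses limitations. All proofs are in the
Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $V$ be the finite set of measured variables in a directed acyclic graph.
Each has a countable state space, in which we label one value $0$. Baseline
covariates may be included in $V$ or handled by stratification. Write
$F_v(x)$ for the value that $v$ would take if its measured parents were set
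to $x$. We call $c=(v,x)$ a \emph{cell} of $v$ and write $F_c=F_v(x)$. An
individual is described by the array $F=(F_v)_{v\in V}$, and a population by
the law $\mu$ of $F$. In the mediation graph of \citet{vo24}, the complete
graph on $(A,Z,M,Y)$, the entries of $F$ are $A$, $Z(a)$, $M(a,z)$ and
$Y(a,z,m)$.

The graph may also contain unmeasured baseline confounders
$H_1,\dots,H_r$, each with a given set of children and an arbitrary
distribution. Let $H_{(v)}$ collect those that point to $v$.

\begin{definition}[Independent errors]
The model $\MIE$ consists of the laws generated by
$F_v(x)=f_v(x,H_{(v)},U_v)$, where the $f_v$ are arbitrary measurable
functions and all the $H_j$ and $U_v$ are mutually independent.
\end{definition}

This model contains every \emph{product law} $\mu=\bigotimes_v\mu_v$, under
which the functions $F_v$ are independent. Without unmeasured confounders it
contains no other laws.

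\subsection{Separable effect models}

A \emph{world} $\omega$ is a set containing exactly one cell of each
variable. To run $\omega$ on an individual is to set the inputs of each
variable to the values named by its cell, and to record the value that the
variable then takes. We write $\P_\omega$ for the law of the record
$(F_c)_{c\in\omega}$.

Let $\Omega_1$ be the set of worlds in which, for each variable $u$, all
children of $u$ receive the same value of $u$. These are ordinary
interventions with natural values recorded. Other worlds require
separability. We describe it by partitioning the children of each $u$ into
blocks, each served by its own component of $u$. The components all equal
$u$ in the observed data, but a trial can set them to different values. For
instance, smoking may reach one child through nicotine and another through
tar. The partitions define a set $\Omega$ of feasible worlds, and the finest
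partitions give the set $\Omega_*$ of all worlds. Throughout, $\Omega$ is
any set with $\Omega_1\subseteq\Omega\subseteq\Omega_*$.

The laws $(\P_\omega)_{\omega\in\Omega}$ determine the observed
distribution. They also determine the distribution of every trial that runs
one world of $\Omega$ per individual, even if that world is chosen at random
or adaptively.

\begin{definition}[Testable model]
The model $\M(\Omega)$ consists of the laws $\mu$ for which some member of
$\MIE$ has the same $\P_\omega$ as $\mu$ for all $\omega\in\Omega$.
\end{definition}

Thus $\M(\Omega)$ retains exactly the part of $\MIE$ that trials in $\Omega$
could refute. Without unmeasured confounders, it says that the cells of each
$\omega\in\Omega$ are mutually independent. In that case $\M(\Omega_1)$ is
the single-world model of \citet{rr13}. In the mediation graph,
$\M(\Omega_*)$ is the cross-world independence assumption of \citet{vo24}
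together with ignorability of $A$. The untestable assumptions are those that
distinguish $\MIE$ from $\M(\Omega_*)$.

The \emph{data} may be any function of $(\P_\omega)_{\omega\in\Omega}$. This
covers observational studies, experiments, partly measured or selected
samples, and their combinations. A law is \emph{positive} if its observed
distribution gives positive probability to every configuration. A parameter
is \emph{identified} in a model if it takes the same value at any two
positive laws of the model that yield the same data.

\section{Identification under different structural causal models}
\label{sec:point}

\subsection{Averages of individual-level quantities}

\begin{definition}[Individual-level quantity]
An individual-level quantity is a bounded real function $\Phi(F)$ that can
be computed by reading at most $q$ cells of $F$, for some finite $q$. The
choice of each cell may depend on the values already read.
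\end{definition}

Bounded functions of finitely many nested counterfactuals are of this form.
With finite state spaces, every function of $F$ is. For a set $S$ of cells,
let $F^S$ be the array that equals $F$ on $S$ and $0$ elsewhere. For finite
$T$, define
\[
\Phi_T(F)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\Phi(F^S),
\]
which depends only on the cells in $T$.

\begin{lemma}\label{lem:exp}
For every $F$ we have $\Phi(F)=\sum_T\Phi_T(F)$ and
$\sum_{T:\Phi_T(F)\ne0}2^{|T|}\le5^q$. In particular,
$\sum_T|\Phi_T(F)|\le5^q\sup|\Phi|$.
\end{lemma}

We say that $\Omega$ \emph{covers} $\Phi$ if every $T$ with
$\Phi_T\not\equiv0$ is contained in a world of $\Omega$. Consider the trial
that draws $\omega$ from a known distribution with full support on $\Omega$,
runs it on an individual, and reports
\begin{equation}\label{eq:ht}
\hat\Phi=\sum_{T\subseteq\omega}\frac{\Phi_T(F)}{\pi(T)},
\end{equation}
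where $\pi(T)$ is the probability that the drawn world contains $T$.

\begin{theorem}[Identification and falsifiability]\label{thm:point}
For any graph, any data and any individual-level quantity $\Phi$:
\begin{itemize}
\item[(i)] If $\E\Phi$ is identified in $\MIE$, then $\Omega_*$ covers
$\Phi$.
\item[(ii)] $\E\Phi$ is identified in $\M(\Omega)$ if and only if it is
identified in $\MIE$ and $\Omega$ covers $\Phi$.
\item[(iii)] If $\Omega$ covers $\Phi$, then $\E(\hat\Phi\mid F)=\Phi(F)$
for every $F$. Otherwise the laws $(\P_\omega)_{\omega\in\Omega}$ do not
determine $\E\Phi$.
\end{itemize}
\end{theorem}

By (i) and (ii), $\MIE$ and $\M(\Omega_*)$ identify the same averages. By
(i) and (iii), each of these averages is recovered by a fully separable
trial with no assumption on $\mu$. The trial is even unbiased for each
individual. With finite state spaces, this last conclusion persists when
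each $F_v$ is restricted to a given class, as under monotonicity; see
Appendix~\ref{app:upper}.

The theorem also says how much separability is needed. Let $G_u$ be the
graph on the children of $u$ that joins $v$ and $v'$ whenever some $T$ with
$\Phi_T\not\equiv0$ contains cells of $v$ and $v'$ naming different values
of $u$.

\begin{corollary}[Minimal separability]\label{cor:sep}
Suppose that $\E\Phi$ is identified in $\MIE$ from data determined by
$(\P_\omega)_{\omega\in\Omega_1}$, and let $\Omega$ be defined by
partitions. Then $\E\Phi$ is identified in $\M(\Omega)$ if and only if, for
every $u$, no block of children of $u$ contains an edge of $G_u$. The least
number of components of $u$ is the chromatic number of $G_u$.
\end{corollary}

For example, without $Z$ and with binary $M$ and $Y$, the expansion of
$Y(1,M(0))$ is $Y(1,0)+M(0)Y(1,1)-M(0)Y(1,0)$. Hence $A$ needs two
components, as in \citet{rr10}. For an example with cancellation, take $Z$
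binary in the mediation graph. Then
\begin{align*}
&Y(0,Z(0),M(1,Z(1)))-Y(0,Z(1),M(1,Z(0)))\\
&\qquad=\{Z(1)-Z(0)\}\{Y(0,0,M(1,1))-Y(0,1,M(1,0))\}.
\end{align*}
Both terms on the left have a recanting witness, yet $\Omega_*$ covers their
difference.

\subsection{Effects defined with twins}

A recanting twin is a random draw from the distribution of $Z(a)$. We may
regard it as the value $Z'(a)$ of a second, independent individual. More
generally, let $\theta=\E\Phi(F^1,\dots,F^k)$, where the $F^i$ are
independent with law $\mu$, and $\Phi$ is bounded and reads a bounded number
of cells. Let $\bar\Phi$ be the average of $\Phi$ over all permutations of
$F_v^1,\dots,F_v^k$, applied separately for each $v$.

\begin{theorem}[Any number of twins]\label{thm:twin}
Assume that there are no unmeasured confounders and that $\theta$ is
identified in $\MIE$. Then $\theta=\E\bar\Phi$ on $\MIE$. Moreover, there is
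a trial that runs one world on each of $k$ individuals and reports a
statistic with conditional mean $\bar\Phi(F^1,\dots,F^k)$, whatever their
arrays.
\end{theorem}

\section{Partial identification under different structural causal models}
\label{sec:partial}

Theorem~\ref{thm:point} suggests that an average with short bounds under
independent errors should also have short bounds under the testable
assumptions. To examine this, we take the supremum of
$\E_\mu\Phi-\E_{\mu'}\Phi$ over pairs of laws that have the same $\P_\omega$
for every $\omega\in\Omega_*$. We denote it by
\begin{itemize}
\item $\wie(\Phi)$ when $\mu$ and $\mu'$ are product laws;
\item $\wt(\Phi)$ when they make the cells of each world independent;
\item $\we(\Phi)$ when they are unrestricted.
\end{itemize}
In the first two cases, the requirement is simply that each cell has the
same marginal law under $\mu$ and $\mu'$. For positive laws this means equal
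observed distributions. So $\wie$ and $\wt$ are the worst-case lengths of
the sharp bounds in $\MIE$ and $\M(\Omega_*)$ without unmeasured
confounding. Likewise, $\we$ is the worst-case length given all separable
trials and no assumptions. Clearly $\wie\le\wt\le\we$. Unmeasured
confounding or poorer data can only make the worst-case length under
independent errors exceed $\wie$ (Lemma~\ref{lem:mix}).

\begin{proposition}\label{prop:q}
If $\Phi$ reads at most $q$ cells, then $\we(\Phi)\le5^q\,\wie(\Phi)$.
\end{proposition}

No constant can replace $5^q$. To state the true rate, let $\Gamma(d,n)$ be
the supremum of $\wt(\Phi)/\wie(\Phi)$ over all graphs, all finite state
spaces, and all $\Phi$ with $\wie(\Phi)>0$ that depend on at most $n$ fixed
cells of each of $d$ variables. Define $\Gamma_{\mathrm{bin}}(d,n)$ in the
same way with these $d$ variables binary. For instance, $n$ may be the
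number of doses of an exposure, and $d$ the number of variables that respond
to it.

\begin{theorem}[The power of untestable assumptions]\label{thm:gain}
Let $d,n\ge2$. There is an absolute constant $C$ such that the following
hold.
\begin{itemize}
\item[(i)] For arbitrary finite state spaces,
\[
\frac1{4d}\Big(\frac{n}{2d+2}\Big)^{d-1}\le\Gamma(d,n)\le3(2n-1)^{d-1}.
\]
\item[(ii)] For $d\ge3$ and $n$ sufficiently large in terms of $d$,
\[
\frac1{4d}\Big(\frac{n}{8\log(n^d+1)}\Big)^{d/2-1}
\le\Gamma_{\mathrm{bin}}(d,n)\le C(n+1)^{d/2-1}\log^2(n+1).
\]
\item[(iii)] For two binary variables,
\[
\tfrac13\log(n/4)\le\Gamma_{\mathrm{bin}}(2,n)\le C\log^2(n+1).
\]
When $n$ is a power of $4$, there is such a $\Phi$ with values in $[-1,1]$
and $\wie(\Phi)\le6/\log n$. It equals $1$ almost surely under one positive
law of $\M(\Omega_*)$, and $-1$ almost surely under another with the same
$\P_\omega$ in every world.
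\end{itemize}
All upper bounds remain true with $\we$ in place of $\wt$.
\end{theorem}

In the example of (iii), an analyst who assumes independent errors learns
$\E\Phi$ to within $6/\log n$, whatever the observed distribution. Yet there
are two populations that pass every experimental check of that assumption,
cannot be told apart by any trial, and lie at opposite ends of the range of
$\Phi$. Taking $n=4(d+1)$ in (i) also shows that $5^q$ in
Proposition~\ref{prop:q} cannot be replaced by a polynomial in $q$.

The source of the gap is as follows. Call a function \emph{additive in $v$}
if, with the other variables fixed, it has the form $\sum_x\phi_x(F_v(x))$.
Under independent errors one can change the law of one $F_v$ at a time. Short
bounds therefore require only that, for each $v$, $\Phi$ be close to some
function additive in $v$. A trial needs a single approximation that is
additive in all variables at once. These requirements coincide when the
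error is zero, but not otherwise.

The example in (iii) adapts the logarithmic map of \citet{kp79}. That
$\Gamma_{\mathrm{bin}}(2,n)$ is unbounded is closely related to the existence
of nontrivial twisted sums of $\ell_1$ and $c_0$ \citep[see][]{ccky03}. Our
upper bound for two variables uses a dyadic argument in the spirit of
\citet{elp75}. The jump from two to three variables resembles the one for
violations of Bell inequalities \citep{pg08,bv13}. The proofs do not rely on
results from these papers.

\section{Application to intermediate confounding}\label{sec:app}

Consider the mediation graph with binary $A$, finite state spaces and no
unmeasured confounders. The recanting twin effects through $A\to Z\to Y$ and
$A\to Z\to M\to Y$ are
\begin{align*}
\psi_{P_2}&=\E\{Y(0,Z(1),M(1,Z'(1)))-Y(0,Z(0),M(1,Z'(1)))\},\\
\psi_{P_3}&=\E\{Y(0,Z'(0),M(1,Z(1)))-Y(0,Z'(0),M(1,Z(0)))\}.
\end{align*}
\citet{vo24} identify them under refutable assumptions when $A$ and $Z$ are
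both separable. Neither condition can be dropped.

\begin{proposition}\label{prop:both}
Let all variables be binary. Suppose that the children of $A$ receive a
common value in every world of $\Omega$, or that the same holds for the
children of $Z$. Then neither $\psi_{P_2}$ nor $\psi_{P_3}$ is identified in
$\M(\Omega)$, even from all trials in $\Omega$.
\end{proposition}

The natural analogues of these effects involve
$\chi=\E\,Y(0,Z(0),M(1,Z(1)))$. Let $Y$ be binary and write
$Q(z,m)=\P(Y=1\mid A=0,z,m)$. Under independent errors,
\[
\chi=\E\,G(Z(0),Z(1)),\qquad G(z,z')=\sum_mQ(z,m)\,\P(m\mid A=1,z').
\]
Optimizing over couplings of $Z(0)$ and $Z(1)$ gives sharp bounds
\citep{miles17,lb26}. They lie within the range of $Q$. They collapse to a
point when $Q$ is additive in $z$ and $m$ \citep{ttv14}. The testable
assumptions give a very different answer.

\begin{theorem}[Natural effects under testable assumptions]\label{thm:nat}
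Let $\P$ be any positive observed distribution with
$\kappa\le Q\le1-\kappa$ for some $\kappa>0$, and put
\[
\rho=\sum_z\P(z\mid A=0)^2+\sum_z\P(z\mid A=1)^2+\sum_m\P(m\mid A=1)^2.
\]
Every value of $\chi$ in $[\rho/\kappa,\,1-\rho/\kappa]$ is attained by a
law in $\M(\Omega_*)$ with observed distribution $\P$.
\end{theorem}

Here $\rho$ is small when two individuals in the same arm rarely share a
value of $Z$ or of $M$. In that case, all separable trials together say
almost nothing about $\chi$, although they determine $\psi_{P_2}$ and
$\psi_{P_3}$.

\section{Discussion}\label{sec:disc}

We have separated the independent errors model into a testable and an
untestable part, and measured the contribution of the second. A
nonparametrically identified average never needs it, so the experimental
interpretations found for natural and recanting twin effects are instances
of a general fact. Bounds can depend on it to an arbitrarily large degree.
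An argument that defends a point estimate by appeal to a separable trial
therefore does not extend to an interval, however short.

Our results have limitations. Theorem~\ref{thm:point} concerns
identification at all positive laws. At special observed distributions the
untestable part can give point identification, as the case of additive $Q$
shows. The trial in \eqref{eq:ht} sets the inputs of every variable, and a
particular estimand may admit a less invasive design. We exclude crossover
designs, which need their own assumptions about carry-over. The extremal
quantities in Theorem~\ref{thm:gain} are constructed for the purpose and are
not proposed as effect measures. Closing the logarithmic gaps for binary
variables and treating continuous state spaces remain open.

\appendix
\section{Proofs}

Throughout, $\|\cdot\|$ is the supremum norm, or the operator norm it
induces.

\subsection{The expansion (Lemma~\ref{lem:exp}) and two auxiliary lemmas}

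\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Fix $F$, and encode a set $S$ of cells by $z_c=\one\{c\in S\}$. Then
$\Phi(F^S)$ is computed by a binary decision tree in the $z_c$, of depth at
most $q$, with no cell repeated on a branch. Summing over the leaves writes
it as a linear combination of products of factors $z_c$ and $1-z_c$. This is
a multilinear polynomial in finitely many variables. By M\"obius inversion,
the coefficient of $\prod_{c\in T}z_c$ is $\Phi_T(F)$. Setting $z\equiv1$
gives the expansion.

A leaf reached by $i$ ones and $j$ zeros contributes monomials whose weights
$2^{|T|}$ total $2^i3^j$. The numbers $(2/5)^i(3/5)^j$ sum to one over the
leaves, so the total weight is at most $5^q$. The last claim follows from
$|\Phi_T|\le2^{|T|}\|\Phi\|$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\theta=\E\Phi(F^1,\dots,F^k)$ with $\Phi$ bounded. Suppose that
$\theta(\mu)-\theta(\mu')\le w$ for all positive $\mu,\mu'\in\MIE$ with the
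same data. Then the same inequality holds for all product laws with equal
cell marginals.
\end{lemma}

\begin{proof}
In both laws, independently for each $v$ and with probability $\eta$,
replace $F_v$ by a constant function whose value has a fixed distribution of
full support. The results are positive product laws with equal cell
marginals, and hence with the same data. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $T$ be a finite set of cells contained in no world of $\Omega$, and let
$F$ be an array. There are positive laws $\mu,\mu'\in\M(\Omega)$, with the
same $\P_\omega$ for all $\omega\in\Omega$ and the same cell marginals, and
a number $\eta>0$, such that $\E_{\mu'}\Phi-\E_\mu\Phi=\eta\,\Phi_T(F)$ for
every $\Phi$.
\end{lemma}

\begin{proof}
Let $\mu_v$ give positive mass to every constant function and to each
$(F^S)_v$ with $S\subseteq T$. Put
\[
\mu=\bigotimes_v\mu_v,\qquad
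\nu=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\delta_{F^S},\qquad
\mu'=\mu+\eta\nu.
\]
For $\omega\in\Omega$ choose $c\in T\setminus\omega$. Pairing $S$ with
$S\cup\{c\}$ shows that the marginal of $\nu$ on $\omega$ is zero. For small
$\eta$, therefore, $\mu'$ is a probability law with the same $\P_\omega$ as
$\mu$. Every cell lies in a world of $\Omega_1$, so the cell marginals agree
too.
\end{proof}

\subsection{Proof of the identification results}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
Suppose that $T$ contains two cells $c,c'$ of one variable. For
$S\subseteq T\setminus\{c,c'\}$, consider
\[
\tfrac12\big(\delta_{F^{S\cup\{c,c'\}}}+\delta_{F^S}\big)
\quad\text{and}\quad
\tfrac12\big(\delta_{F^{S\cup\{c\}}}+\delta_{F^{S\cup\{c'\}}}\big).
\]
These are product laws, since only one $F_v$ is random, and their cell
marginals agree. The corresponding second difference of $\Phi$ is thus at
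most $2\wie$ in absolute value. Now $\Phi_T(F)$ is a signed sum of
$2^{|T|-2}$ such differences, so
\begin{equation}\label{eq:bad}
|\Phi_T(F)|\le2^{|T|-1}\wie(\Phi).
\end{equation}
Let $\Psi$ be the sum of the $\Phi_T$ over the sets $T$ contained in a
world. Lemma~\ref{lem:exp} and \eqref{eq:bad} give
$\|\Phi-\Psi\|\le5^q\wie/2$. By dominated convergence, $\E\Psi$ is
determined by the laws $\P_\omega$. Hence $\we\le5^q\wie$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
For (i), Lemma~\ref{lem:mix} gives $\wie(\Phi)=0$. By \eqref{eq:bad},
$\Phi_T$ vanishes unless $T$ has at most one cell of each variable.

For (iii), the conditional mean of \eqref{eq:ht} is the sum of $\Phi_T(F)$
over the sets $T$ contained in a world of $\Omega$. This is $\Phi(F)$ if
$\Omega$ covers $\Phi$. Otherwise Lemma~\ref{lem:pert} applies with
$\Phi_T(F)\neq0$.

For (ii), necessity follows from $\MIE\subseteq\M(\Omega)$ and
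Lemma~\ref{lem:pert}. For sufficiency, take positive
$\mu,\mu'\in\M(\Omega)$ with the same data. Replace each by a member of
$\MIE$ with the same $(\P_\omega)_{\omega\in\Omega}$. This preserves
positivity and the data, and by (iii) it preserves $\E\Phi$. Identification
in $\MIE$ now gives $\E_\mu\Phi=\E_{\mu'}\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
By Theorem~\ref{thm:point}(i), each $T$ with $\Phi_T\not\equiv0$ has at most
one cell per variable. Such a set extends to a world of $\Omega$ exactly
when, for every $u$, its cells within each block name the same value of $u$.
Apply Theorem~\ref{thm:point}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Under a product law, the permutations preserve the joint law of the $F_v^i$.
Hence $\theta=\E\bar\Phi$.

Fix a variable $v$, two of its cells $c,c'$, and a possible value $f$ of
$F_v$. Let $f^c$, $f^{c'}$ and $f^{cc'}$ be obtained by setting the
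indicated cells to $0$. The signed measure
$\nu=\delta_f-\delta_{f^c}-\delta_{f^{c'}}+\delta_{f^{cc'}}$ has zero
marginal at every cell. Take finitely supported laws $\mu_u$, with $\mu_v$
charging these four functions. By Lemma~\ref{lem:mix}, replacing $\mu_v$ by
$\mu_v+t\nu$ leaves $\theta$ unchanged for small $t$. Differentiating and
using the symmetry of $\bar\Phi$ gives
\[
\int\bar\Phi\;d\Big(\nu\otimes\mu_v^{\otimes(k-1)}\otimes
\bigotimes_{u\ne v}\mu_u^{\otimes k}\Big)=0.
\]
For fixed supports, the left side is a polynomial in the masses, homogeneous
in those of each $\mu_u$. It therefore vanishes identically. By symmetry,
its coefficients are positive multiples of the integrals of $\bar\Phi$
against $\nu$ with all other arguments fixed. The supports were arbitrary,
so all these second differences vanish.

Thus $\bar\Phi_T\equiv0$ whenever $T$ contains two cells of the same
variable and the same individual. Draw $k$ independent worlds from
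$\Omega_*$, and apply \eqref{eq:ht} and Lemma~\ref{lem:exp} to the combined
array.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:gain}}\label{app:upper}

Write $\Phi=\Phi(f_1,\dots,f_d)$, where $f_v$ lists the relevant cells of
the $v$th variable, and put $\varepsilon=\wie(\Phi)/2$. We use linear
programming duality in the following form. On a finite set, the distance
from a function $\phi$ to a subspace is the maximum of $\int\phi\,d\nu$ over
signed measures $\nu$ that annihilate the subspace and have total absolute
mass at most one.

A nonzero signed measure in $f_v$ that annihilates the additive functions is
proportional to the difference of two probability laws with equal cell
marginals. Fixing the other arguments, we conclude that
\begin{equation}\label{eq:slice}
\text{for each $v$, $\Phi$ is within $\varepsilon$ of a function additive in
$v$.}
\end{equation}
Adding dummy coordinates preserves \eqref{eq:slice}, so we may assume that
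each $f_v$ has $n$ coordinates.

Let $\Pi_v$ be a linear projection onto the additive functions of $f_v$,
with $\|\Pi_v\|\le p$ and $p>1$. We apply it to the $v$th argument. These
operators commute and preserve additivity in the other arguments. By
\eqref{eq:slice}, $\|\Phi-\Pi_v\Phi\|\le(1+p)\varepsilon$.

Suppose that $\Phi'$ is additive in each of $f_1,\dots,f_j$ and that
$\|\Phi-\Phi'\|\le K\varepsilon$. Then $\Psi=\Pi_{j+1}\cdots\Pi_d\Phi'$ is
additive in every argument. It is therefore a sum of functions of single
worlds, and $\we(\Phi)\le2\|\Phi-\Psi\|$. From
\[
\Phi-\Psi=\sum_{v=j+1}^d\Pi_{j+1}\cdots\Pi_{v-1}(\Phi-\Pi_v\Phi)
+\Pi_{j+1}\cdots\Pi_d(\Phi-\Phi')
\]
we obtain
\begin{equation}\label{eq:upper}
\we(\Phi)\le\Big(K+\frac{p+1}{p-1}\Big)\,p^{\,d-j}\,\wie(\Phi).
\end{equation}

We take $\Pi_v$ to be the orthogonal projection under the uniform law:
\begin{equation}\label{eq:proj}
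\Pi_v\phi=\sum_{x=1}^n\E\{\phi\mid f_v(x)\}-(n-1)\E\phi.
\end{equation}
Its norm is at most $2n-1$. Using $p=2n-1\ge3$ and $j=K=1$ in
\eqref{eq:upper} proves the upper bound in (i).

For a binary variable coded as $\pm1$, we have
$\Pi_v\phi(f)=\E[\phi(s)\{1+\sum_xs(x)f(x)\}]$ with $s$ uniform. By the
Cauchy--Schwarz inequality, we may take $p=\sqrt{n+1}$. The upper bounds in
(ii) and (iii) then follow from \eqref{eq:upper} with $j=2$ and the next
lemma, applied for each fixed $(f_3,\dots,f_d)$.

\begin{lemma}
Let $\phi:\{\pm1\}^n\times\{\pm1\}^n\to\mathbb R$ be within $\varepsilon$ of
a function affine in the first argument, and within $\varepsilon$ of a
function affine in the second. Put $N=n+1$. Then $\phi$ is within
$K\varepsilon$ of a function affine in each argument, where
$K=1+32\log(2N)\lceil\log_2(N^2+1)\rceil$.
\end{lemma}

\begin{proof}
Identify $f$ with $(1,f)\in\{\pm1\}^N$, and extend $\phi$ to
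$\{\pm1\}^N\times\{\pm1\}^N$ so that it is odd in each argument. The two
approximations become
\[
\alpha(x,y)=\langle x,a(y)\rangle,\qquad
\beta(x,y)=\langle b(x),y\rangle,
\]
with $a$ and $b$ odd. For nonzero $y\in\mathbb R^N$, let $s_y$ be a vector
of independent signs with mean $y/\|y\|$. Extend $a$ by
$a(y)=\|y\|\,\E a(s_y)$ and $a(0)=0$, and extend $b$ likewise. Then
$a(ty)=ta(y)$ for all real $t$. With $s_x$ and $s_y$ independent,
\begin{equation}\label{eq:ab}
|\alpha(x,y)-\beta(x,y)|
=\|x\|\|y\|\,\big|\E\{\alpha(s_x,s_y)-\beta(s_x,s_y)\}\big|
\le2\varepsilon\|x\|\|y\|.
\end{equation}

By duality and oddness, the distance from $\phi$ to the bilinear forms is
the maximum of $\sum_i\lambda_i\phi(x_i,y_i)$ over probability weights
$\lambda_i$ on pairs of sign vectors with
\begin{equation}\label{eq:rel}
\sum_i\lambda_i\,x_iy_i^\top=0.
\end{equation}
Some maximizer has at most $N^2+1$ nonzero weights. Fix one, and let the
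$\gamma_i$ be independent standard normal variables. For a set $I$ of
indices, put $\lambda(I)=\sum_{i\in I}\lambda_i$ and
\[
\xi_I=\sum_{i\in I}\sqrt{\lambda_i}\,\gamma_ix_i,\qquad
\zeta_I=\sum_{i\in I}\sqrt{\lambda_i}\,\gamma_iy_i,\qquad
D(I)=\E\,\alpha(\xi_I,\zeta_I).
\]
Homogeneity gives $D(\{i\})=\lambda_i\alpha(x_i,y_i)$. When $I$ is the full
index set, \eqref{eq:rel} says that the jointly normal vectors $\xi_I$ and
$\zeta_I$ are uncorrelated. They are then independent, so $D(I)=0$.

It remains to compare these two extremes. Every coordinate of $\xi_I$ and
$\zeta_I$ is centered normal with variance $\lambda(I)$. Since
$\E e^{\gamma_1^2/4}=\sqrt2$, Jensen's inequality bounds both
$\E\|\xi_I\|^2$ and $\E\|\zeta_I\|^2$ by $\ell\lambda(I)$, where
$\ell=4\log(2N)$.

Split $I$ into disjoint sets $J$ and $J'$. Linearity of $\alpha$ in its
first argument gives
\[
D(I)=\E\,\alpha(\xi_J,\zeta_I)+\E\,\alpha(\xi_{J'},\zeta_I).
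\]
The vector $\zeta_{J'}$ is centered and independent of $\xi_J$, so
$\E\beta(\xi_J,\zeta_I)=\E\beta(\xi_J,\zeta_J)$. Applying \eqref{eq:ab}
twice yields
\[
|\E\,\alpha(\xi_J,\zeta_I)-D(J)|
\le2\varepsilon\,\E\big\{\|\xi_J\|(\|\zeta_I\|+\|\zeta_J\|)\big\}
\le4\varepsilon\ell\lambda(I).
\]
The same holds for $J'$. Hence
$|D(I)-D(J)-D(J')|\le8\varepsilon\ell\lambda(I)$.

Halve the index set repeatedly until only singletons remain. This takes at
most $\lceil\log_2(N^2+1)\rceil$ rounds, and the errors in each round total
at most $8\varepsilon\ell$. Thus
$|\sum_i\lambda_i\alpha(x_i,y_i)|\le(K-1)\varepsilon$. Since
$|\phi-\alpha|\le\varepsilon$ on sign vectors, the lemma follows.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:gain}}

Take any graph with $d$ variables that have at least $n$ cells each, and
select $n$ cells of each. In the laws below, all other cells are drawn
independently from fixed distributions of full support. It suffices to
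arrange that any choice of one selected cell per variable is jointly
uniform. The laws are then positive, belong to $\M(\Omega_*)$, and agree in
every world.

We also use a converse of \eqref{eq:slice}. If $\Phi$ is within
$\varepsilon_v$ of a function additive in $v$, for each $v$, then changing
the factors of a product law one at a time gives
\begin{equation}\label{eq:hybrid}
\wie(\Phi)\le2\sum_v\varepsilon_v.
\end{equation}

\subsubsection{Two binary variables}

Let $n=4^k$ and index the cells by $u\in\mathbb F_2^{2k}$. For
$f\in\{\pm1\}^n$ put $\hat f(\xi)=n^{-1}\sum_uf(u)(-1)^{\xi\cdot u}$, so
that $\sum_\xi\hat f(\xi)^2=1$. On $[0,1]$ define
$h(t)=\max\{-1,\,1+4\log t/\log n\}$, with $h(0)=-1$. Let
\[
\Phi(f,g)=\sum_\xi\hat f(\xi)\,\hat g(\xi)\,h(|\hat f(\xi)|).
\]
Then $|\Phi|\le1$ by the Cauchy--Schwarz inequality. The function
$\Phi(f,g)$ is linear in $g$, so $\Phi(g,f)$ is linear in $f$. For $s,t>0$
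we have $st|\log(s/t)|\le(s^2+t^2)/e$. Therefore
\[
|\Phi(f,g)-\Phi(g,f)|
\le\frac4{e\log n}\sum_\xi\{\hat f(\xi)^2+\hat g(\xi)^2\}
<\frac3{\log n},
\]
and \eqref{eq:hybrid} gives $\wie(\Phi)\le6/\log n$.

Let $e(u)=(-1)^{\xi\cdot u+\xi_0}$, with $\xi\in\mathbb F_2^{2k}$ and
$\xi_0\in\mathbb F_2$ independent and uniform. Let
$b(u)=(-1)^{u_1u_2+\dots+u_{2k-1}u_{2k}}$. The function $e$ has a single
nonzero Fourier coefficient, of modulus $1$. All coefficients of $be$ have
modulus $n^{-1/2}$. Define $\mu_\pm$ by taking
\[
(f,g)=(e,\pm e)\quad\text{or}\quad(f,g)=(be,\mp be),
\]
each with probability $1/2$. Since $h(1)=1$ and $h(n^{-1/2})=-1$, we have
$\Phi=\pm1$ almost surely under $\mu_\pm$. Every cell has mean zero, and
\[
\E f(u)g(u')=\pm\tfrac12\{1-b(u)b(u')\}\,\one\{u=u'\}=0.
\]
So each pair $(f(u),g(u'))$ is uniform, and $\wt(\Phi)=2$. For general
$n\geq4$, use the largest power of $4$ not exceeding $n$. For $n<4$ the
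lower bound is trivial. This proves (iii).

\subsubsection{A construction for $d$ variables}

\begin{lemma}\label{lem:con}
Let $t_i=(t_{i1},\dots,t_{id})$, $1\le i\le N$, be values of
$(f_1,\dots,f_d)$. Let $\sigma_i\in\{\pm1\}$ and $0<\tau<1$. Let $a_{iv}$ be
additive functions of $f_v$, and put $I_v(f)=\{i:|a_{iv}(f)|>\tau\}$. Assume
that for all $i$, $v$ and $f$,
\[
a_{iv}(t_{iv})=1,\qquad I_v(t_{iv})=\{i\},\qquad
\sum_{j\in I_v(f)}|a_{jv}(f)|\le R.
\]
Then
\[
\Phi(f_1,\dots,f_d)=\sum_{i\in I_1(f_1)\cup\dots\cup I_d(f_d)}
\sigma_i\prod_{v=1}^da_{iv}(f_v)
\]
satisfies $\Phi(t_i)=\sigma_i$ and $\wie(\Phi)\le2dR\tau^{d-1}$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, fix $v$ and delete the indices
that belong only to $I_v(f_v)$. The remaining index set does not depend on
$f_v$, so the remaining sum is additive in $v$. Each deleted term is at most
$|a_{iv}(f_v)|\tau^{d-1}$ in absolute value. Apply \eqref{eq:hybrid}.
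\end{proof}

\subsubsection{Three or more binary variables}

Put $N=n^d+1$ and $\tau^2=8\log N/n$, which is less than one for large $n$.
Draw all $t_{iv}$ independently and uniformly from $\{\pm1\}^n$, and set
$a_{iv}(f)=\langle f,t_{iv}\rangle/n$.

For fixed $f$, the variable $a=a_{iv}(f)$ is an average of $n$ independent
signs. The standard bound $\E e^{\lambda na^2}\le(1-2\lambda)^{-1/2}$, with
$\lambda=3/8$, gives
\[
\E\exp\big(\tfrac n4a^2\one\{|a|>\tau\}\big)
\le1+e^{-n\tau^2/8}\,\E e^{3na^2/8}\le1+2/N.
\]
By independence over $i$ and Markov's inequality,
$\sum_{i\in I_v(f)}a_{iv}(f)^2$ exceeds $4$ with probability at most
$e^{2-n}$. By Hoeffding's inequality, $|a_{jv}(t_{iv})|>\tau$ has
probability at most $2N^{-4}$ when $j\ne i$. The union of all these events
has probability at most $d2^ne^{2-n}+dN^{-2}$, which is less than one for
large $n$. Fix an outcome outside it. The hypotheses of
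Lemma~\ref{lem:con} then hold with $R=4/\tau$.

The $N$ tensors $t_{i1}\otimes\dots\otimes t_{id}$ lie in a space of
dimension $N-1$. Hence there are probability weights $\lambda_i$ and signs
$\sigma_i$ with
\begin{equation}\label{eq:dep}
\sum_i\lambda_i\sigma_i\,t_{i1}\otimes\dots\otimes t_{id}=0.
\end{equation}
Use these signs in Lemma~\ref{lem:con}. The resulting $\Phi$ is odd in each
argument, and $\wie(\Phi)\le8d\tau^{d-2}$.

To define $\mu_\pm$, draw $i$ with probability $\lambda_i$. Then draw signs
$s_1,\dots,s_d$ uniformly subject to $\prod_vs_v=\pm\sigma_i$, and set
$f_v=s_vt_{iv}$. Under this law, $\Phi=\pm1$ almost surely. Choose one cell
per variable. The product over a nonempty proper subset of these cells has
mean zero because of the random signs. The full product has mean zero by
\eqref{eq:dep}. The chosen cells are thus jointly uniform. Hence
$\wt(\Phi)\ge2$ and $\Gamma_{\mathrm{bin}}(d,n)\ge\tau^{2-d}/(4d)$, which
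proves (ii).

\subsubsection{Arbitrary finite state spaces}

Since $\Gamma\ge1$, we may assume that $\tau=(2d+2)/n<1$. Give each variable
$m$ values, where $m\to\infty$ with $n$ and $d$ fixed. Draw $N=2m^{d+1}$
tuples $t_i$ independently and uniformly. Let $\sigma_i=1$ for the first
half and $\sigma_i=-1$ for the rest. Let $a_{iv}(f)$ be the fraction of the
$n$ cells at which $f$ agrees with $t_{iv}$.

We first use a list-decoding count for random codes. With probability
tending to one,
\begin{equation}\label{eq:list}
n\sum_{i\in J}a_{iv}(f)\le n+(d+1)|J|
\qquad\text{for all $v$, all $f$ and all $J$ with $|J|\le n$.}
\end{equation}
Indeed, a violation gives sets $J_1,\dots,J_n\subseteq J$ with
$\sum_x|J_x|\ge n+(d+1)|J|+1$, such that the values $t_{iv}(x)$, $i\in J_x$,
coincide for each $x$. For given sets this has probability at most
$m^{n-\sum_x|J_x|}\le m^{-(d+1)|J|-1}$. For each size of $J$ there are
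$O(m^{(d+1)|J|})$ choices of the sets. The failure probability is thus
$O(1/m)$.

If $J\subseteq I_v(f)$ and $1\le|J|\le n$, then
$(d+1)|J|<\frac n2\sum_{i\in J}a_{iv}(f)$. By \eqref{eq:list}, it follows
that $\sum_{i\in J}a_{iv}(f)<2$ and $|J|<n$. Hence $|I_v(f)|<n$, and we may
take $R=2$. Applying \eqref{eq:list} with $J=\{i,j\}$ and $f=t_{iv}$ gives
$a_{jv}(t_{iv})\le\tau$ for $j\ne i$. Lemma~\ref{lem:con} now yields $\Phi$
with $\Phi(t_i)=\sigma_i$ and $\wie(\Phi)\le4d\tau^{d-1}$. Since
$0\le a_{iv}\le1$, we also have $\|\Phi\|\le2d$.

It remains to construct the two laws. Choose $\delta>0$ with
$(1-2d\delta)/(1+\delta)\ge1/2$, and put $\eta=\delta/(2n-1)^d$. Let $r_\pm$
be the density, relative to the uniform law, of the empirical distribution
of the tuples with $\sigma_i=\pm1$. Fix one cell per variable and a value
for each. The number of tuples of a given sign that show these values is
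binomial with mean $m$. By Chernoff's inequality, with probability tending
to one all $2(nm)^d$ such counts lie within $\eta m$ of $m$. Fix an outcome
for which this and \eqref{eq:list} hold.

Let $\Pi=\Pi_1\cdots\Pi_d$, with $\Pi_v$ as in \eqref{eq:proj}. This is the
orthogonal projection onto the sums of functions of single worlds. It is
also a signed sum of conditional expectations given at most one cell per
variable, with absolute coefficients totalling $(2n-1)^d$. Therefore
$\|\Pi r_\pm-1\|\le\delta$, and
\[
\tilde r_\pm=\frac{r_\pm+(1+\delta-\Pi r_\pm)}{1+\delta}
\]
is a probability density. Since $\Pi\tilde r_\pm=1$, it makes the cells of
every world jointly uniform. It is a mixture that gives weight
$1/(1+\delta)$ to $r_\pm$. So the mean of $\Phi$ is at least $1/2$ under
$\tilde r_+$ and at most $-1/2$ under $\tilde r_-$. Hence $\wt(\Phi)\ge1$
and $\Gamma(d,n)\ge\tau^{1-d}/(4d)$, which proves (i). \qed

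\subsection{Proofs for intermediate confounding}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
The two laws of Lemma~\ref{lem:pert} have the same cell marginals, so the
twin has the same positive distribution $p$ under both. Averaging over the
twin turns each effect into the mean of an individual-level quantity $\Phi$,
the same for both laws. Let $F\equiv1$.

For $\psi_{P_2}$, take $T=\{Z(0),M(1,0),Y(0,1,1)\}$. Then $\Phi(F^S)=0$ for
$S\subsetneq T$, and $\Phi_T(F)=\Phi(F^T)=-p(0)$. For $\psi_{P_3}$, take
$T=\{Z(1),M(1,1),Y(0,0,1)\}$. In the same way, $\Phi_T(F)=p(0)$. In both
sets, the cells of $M$ and $Y$ name different values of $A$ and different
values of $Z$. Neither set lies in a world of $\Omega$, and
Lemma~\ref{lem:pert} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nat}]
Write $p_a(z)=\P(z\mid A=a)$. Draw $A$ and all cells $Z(a)$, $M(a,z)$ and
$Y(1,z,m)$ independently, with the marginals prescribed by $\P$. Put
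\[
M^*=M(1,Z(1)),\qquad r(m)=\sum_zp_1(z)\one\{M(1,z)=m\},
\]
and
\[
h_{zm}=\big[\one\{Z(0)=z\}-p_0(z)\big]\big[\one\{M^*=m\}-r(m)\big]\,
\one\{p_0(z)\le\kappa,\ r(m)\le\kappa\}.
\]
Then $-\kappa\le h_{zm}\le1$. Given $F_M$, the first bracket is a centered
function of $Z(0)$, the second is a centered function of $Z(1)$, and the
last factor is constant. Hence $\E\{h_{zm}\mid A,Z(a),F_M\}=0$ for $a=0,1$.

Given everything drawn so far, draw the cells $Y(0,z,m)$ independently. Use
success probability $Q(z,m)+\{1-Q(z,m)\}h_{zm}$ for a law $\mu_+$, and
$Q(z,m)(1-h_{zm})$ for a law $\mu_-$. Both lie in $[0,1]$. Under either law,
each $Y(0,z,m)$ has mean $Q(z,m)$ and is independent of $(A,Z(a),F_M)$ for
each $a$. So both laws belong to $\M(\Omega_*)$, agree in every world, and
have observed distribution $\P$.

Let $h^*$ be $h_{zm}$ evaluated at $(z,m)=(Z(0),M^*)$. Then $0\le h^*\le1$
and $h^*\ge1-\{p_0(Z(0))+r(M^*)\}/\kappa$. We have
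$\E p_0(Z(0))=\sum_zp_0(z)^2$. Separating the terms with $z=z'$ gives
\[
\E r(M^*)=\sum_{z,z'}p_1(z)p_1(z')\,\P\{M(1,z)=M(1,z')\}
\le\sum_zp_1(z)^2+\sum_m\P(m\mid A=1)^2.
\]
Thus $\E h^*\ge1-\rho/\kappa$. Under $\mu_+$ we get
$\chi\ge\E h^*\ge1-\rho/\kappa$, and under $\mu_-$ we get
$\chi\le\E(1-h^*)\le\rho/\kappa$. Mixtures of $\mu_+$ and $\mu_-$ have the
same law in every world, and they attain all intermediate values.
\end{proof}

\end{document}
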